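\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide,dsfont}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\ve}{\varepsilon}
\newcommand{\one}{\mathds{1}}
\allowdisplaybreaks

\title[Large deviations of randomized integration]{\bf Lower and upper bounds for large deviations of randomized integration over convex hulls of VC classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study how accurately a function from the absolutely convex hull of a Vapnik--Chervonenkis class of index $d\ge2$ can be integrated from $n\ge d$ function values, if the failure probability must not exceed $e^{-x}$, where $4\le x\le n$. We construct one randomized algorithm whose error is of order at most $n^{-1}\min\{\sqrt{dx}+x,\sqrt{dx\log(en/x)}\}$ at every such level. For suitable classes no algorithm does better, provided that $n\le2^{d/10}$ or $x\le d\log(en/d)$. It follows that independent sampling is optimal, in the worst case over all classes, precisely when $x=O(d\log(en/d))$. For fixed $d$ we determine the minimal error up to a logarithmic factor.
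\end{abstract}

\maketitle

\section{Introduction and statement of results}

Let $(\X,\mathcal X,\p)$ be a probability space, and write $\p(f)=\int f\,d\p$. Let $\F$ be a countable family of measurable functions from $\X$ to $[0,1]$. We assume that $\F$ is a \emph{VC subgraph class} of index at most $d$, so that the sets $\{(y,t):t\le f(y)\}$, $f\in\F$, shatter no set of $d+1$ points. The indicators of a VC class of sets of index $d$ are the main example. Let $\K_0$ be the countable set of finite sums $\sum_i\lambda_if_i$ with $f_i\in\F$, $\lambda_i\in\mathbb Q$ and $\sum_i|\lambda_i|\le1$. The \emph{hull} $\K$ of $\F$ is the set of pointwise limits of sequences in $\K_0$. A quadrature rule has the same worst-case error on $\K$ as on $\F$, so $\K$ is the class of integrands in the Koksma--Hlawka inequality belonging to $\F$.

Aistleitner~\cite{ais} proved explicit large deviation inequalities for empirical processes indexed by such classes. They show that for $1\le d,x\le n$ the average over $n$ independent random points integrates all $f\in\K$ with error $O(\sqrt{d/n}+\sqrt{x/n})$, except with probability $e^{-x}$. Following Heinrich, Novak, Wasilkowski and Wo\'zniakowski~\cite{hnww}, he deduced for classes of sets that $2576\,d(1+\ve)\ve^{-2}$ suitable points give error at most $\ve$. In other words, an error of order $\sqrt{d/n}$ can be guaranteed with certainty.

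We ask how far these bounds on the integration error can be improved when arbitrary algorithms are admitted. A \emph{deterministic algorithm with $n$ nodes} evaluates $f$ at no more than $n$ points, each of which may depend on the earlier values, and returns a number. A \emph{randomized algorithm} $A$ is a random choice of such an algorithm for which $A(f)$ is measurable for each $f$. It is \emph{non-adaptive} if its nodes do not depend on $f$. As is usual in information-based complexity, the algorithm knows $\p$ and $\F$, only function values are counted, and the failure probability is taken for each integrand separately. (If one event had to serve all integrands, randomization would bring no advantage.)

For $1\le d\le n$ and $1\le x\le n$ we set
$$
\Phi(n,d,x)=\frac1n\min\left\{\sqrt{dx}+x,\ \sqrt{dx\log(en/x)}\right\}.
$$
This is an increasing function of $x$. The letters $c,C,c_0,c_1,\dots$ denote positive absolute constants, which we have not tried to optimize.

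\begin{theorem}\label{th1}
Let $\p$ and $\F$ be as above, and let $n\ge d\ge1$. There is a non-adaptive randomized algorithm $A$ with $n$ nodes such that for all $f\in\K$ and all $x\in[1,n]$
$$
\Pr\big(|A(f)-\p(f)|>C\,\Phi(n,d,x)\big)\le e^{-x}.
$$
Moreover, $|A(f)-\p(f)|\le C\sqrt{d/n}$ holds with certainty.
\end{theorem}

The next theorem shows that this inequality, including the logarithm, is best possible in high dimension.

\begin{theorem}\label{th2}
Let $n\ge d\ge2$ and $4\le x\le n$. Assume that
\begin{equation}\label{range}
n\le2^{d/10}\qquad\text{or}\qquad x\le d\log(en/d).
\end{equation}
Then there is a finite set $\X$, with the uniform measure $\p$, and a class of subsets of $\X$ of VC index at most $d$ with the following property. For every randomized algorithm $A$ with $n$ nodes, adaptive or not, there is an $f$ in the hull of this class such that
$$
\Pr\big(|A(f)-\p(f)|\ge c\,\Phi(n,d,x)\big)>e^{-x}.
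$$
\end{theorem}

The closest earlier work we know of is that of Kunsch and Rudolf~\cite{kr}, who found the optimal dependence on the confidence level for Sobolev classes in fixed dimension. Like them, we use the classical device of separating the main part: one approximates $f$ and applies Monte Carlo integration to the remainder. Sparse approximation is used for this purpose in~\cite{cxz}. If additional powers of $\log n$ are accepted, an upper bound like that of Theorem~\ref{th1} can be assembled from known results of learning theory, such as~\cite{ab,sst}. The purpose of the present paper is to find the exact order, above all in the range $x>d$ which connects randomized and deterministic integration, and to prove lower bounds valid for every choice of nodes.

\section{Applications to information-based complexity: the price of confidence}

Let $\ve^*(n,d,x)$ be the infimum of all $\ve$ such that, for every $\p$ and every $\F$ of index at most $d$, some randomized algorithm with $n$ nodes satisfies
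$$
\sup_{f\in\K}\Pr\big(|A(f)-\p(f)|>\ve\big)\le e^{-x}.
$$
We write $\asymp$ for equality up to absolute constant factors. By Theorems~\ref{th1} and~\ref{th2}, for $n\ge d\ge2$ and $4\le x\le n$ we have
\begin{equation}\label{table}
\ve^*(n,d,x)\asymp
\begin{cases}
\sqrt{dx}/n&\text{if }x\le d,\\[1mm]
x/n&\text{if }d\le x\le d\log(en/d),\\[1mm]
\sqrt{dx\log(en/x)}/n&\text{if }x\ge d\log(en/d)\text{ and }n\le2^{d/10}.
\end{cases}
\end{equation}
Thus for $n\le2^{d/10}$ the order $\sqrt{d/n}$ in~\cite[Theorem 3]{ais} can be improved if and only if a failure probability $e^{-o(n)}$ is tolerated.

In the inequalities of~\cite{ais} the nodes are independent with distribution $\p$. Let $\ve^{\mathrm{iid}}$ be defined in the same way as $\ve^*$, but for algorithms which use such nodes. The function values may still be processed in any way.

\begin{theorem}\label{th3}
Let $n\ge d\ge2$ and $4\le x\le n$. Then $\ve^{\mathrm{iid}}(n,d,x)\asymp(\sqrt{dx}+x)/n$. Moreover,
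$$
c\sqrt\lambda\le\frac{\ve^{\mathrm{iid}}(n,d,x)}{\ve^*(n,d,x)}\le C\lambda,\qquad\text{where}\quad\lambda=\max\left\{1,\frac{x}{d\log(en/d)}\right\}.
$$
In particular, independent nodes are optimal up to a constant factor if and only if $x=O(d\log(en/d))$.
\end{theorem}

Some restriction like~\eqref{range} is necessary, because for fixed $d$ the exponent of $x$ is different.

\begin{theorem}\label{th4}
For every $d\ge2$ there are $c_d,C_d>0$ such that for $n\ge d$ and $4\le x\le n$
$$
c_d\,\frac{x^{\frac12-\frac1{2d}}}{n}\le\ve^*(n,d,x)\le C_d\,\frac{x^{\frac12-\frac1{2d}}}{n}\,(\log n)^{1+\frac1d}.
$$
\end{theorem}

\emph{Remark 1:} For $x=n$ the exponent in Theorem~\ref{th4} is that of the optimal discrepancy bounds of Alexander~\cite{alex} and Matou\v sek~\cite{mat}. Outside the range~\eqref{range} we have not determined $\ve^*$ up to constant factors.\\

\emph{Remark 2:} Let $\F$ consist of the indicators of the boxes $[\mathbf0,\mathbf y]\subset[0,1]^d$ with rational corners. This class has index $d$, and by~\cite{ad} its hull contains every left-continuous $f$ with $|f(\mathbf1)|+\textup{Var}_{HK}f\le1$. So Theorem~\ref{th1} applies to functions of bounded Hardy--Krause variation, for every Borel probability measure. Our lower bounds concern other classes, and we do not claim them for boxes.\\

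\emph{Remark 3:} The algorithm of Theorem~\ref{th1} is nonlinear and solves minimization problems over $\K_0$. We make no claim about its running time.\\

In the sequel $\xi_1,\xi_2,\dots$ are independent with distribution $\p$, and $\p_m$ is the empirical measure of the first $m$ of them. By $\sigma_1,\sigma_2,\dots$ we denote independent uniform signs, and by $\|\cdot\|$ the norm of $L^2(\p)$. We put $\rho_\gamma(t)=\min\{|t|,\gamma\}$. Functions in $\K$ are bounded by $1$, and $f,g\in\K$ implies $(f-g)/2\in\K$. The suprema over $\K$ which occur below agree with those over $\K_0$, so they are measurable.

\section{A concentration inequality for weighted empirical processes}

For symmetrization, the contraction principle, Dudley's entropy bound and Bernstein's inequality we refer to~\cite{blm}. By Haussler's theorem~\cite[Corollary 3]{hauss}, the $\delta$-packing number of $\F$ in $L^1(Q)$ is at most $e(d+1)(2e/\delta)^d$ for every probability measure $Q$ and $0<\delta\le1$. Since the functions take values in $[0,1]$, this gives
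\begin{equation}\label{cover}
N(\delta,\F,L^2(Q))\le(C/\delta)^{2d},\qquad0<\delta\le1.
\end{equation}
Given points $y_i$ and real weights $w_i$, take $Q$ proportional to $\sum_iw_i^2\delta_{y_i}$. Dudley's bound then yields
\begin{equation}\label{rad}
\E\sup_{f\in\K}\Big|\sum_{i=1}^m\sigma_iw_if(y_i)\Big|=\E\sup_{f\in\F}\Big|\sum_{i=1}^m\sigma_iw_if(y_i)\Big|\le c_0\sqrt d\,\Big(\sum_{i=1}^mw_i^2\Big)^{1/2},
\end{equation}
where we may assume that $c_0\ge1$.

\begin{lemma}\label{conc}
Let $w\ge0$ be bounded and measurable, and let $f\in\K$ and $\gamma,z>0$. With probability at least $1-e^{-z}$,
$$
Z:=\sup_{g\in\K}\,(\p-\p_m)\big(w\,\rho_\gamma(g-f)\big)\le\frac{2\|w\|}{\sqrt m}\left(c_0\sqrt d+\gamma\sqrt z\right).
$$
\end{lemma}

\begin{proof}
The function $\rho_\gamma$ is $1$-Lipschitz. So symmetrization, contraction and~\eqref{rad} give $\E Z\le2c_0\|w\|\sqrt{d/m}$.

Let $Z_i$ be obtained from $Z$ by replacing $\xi_i$ with an independent copy $\xi_i'$. We use the following result of Boucheron, Lugosi and Massart~\cite[Corollary 3]{blm2}: if $\E\big(\sum_i(Z-Z_i)_+^2\mid\xi_1,\dots,\xi_m\big)\le v$ almost surely, then $\Pr(Z>\E Z+t)\le e^{-t^2/(4v)}$ for $t>0$. Since $0\le w\rho_\gamma(g-f)\le\gamma w$, we have $Z-Z_i\le\gamma w(\xi_i')/m$. Hence we may take $v=\gamma^2\|w\|^2/m$.
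\end{proof}

We will apply Lemma~\ref{conc} to many weights at once. For $j\ge0$ let $p_j=8^{-j}$, and let $\mathcal A_j$ be the set of measurable functions $a$ with $|a|\le1$ and $\p(|a|)\le p_j$. The next lemma shows that $\K$ can distinguish only few of them. Its proof combines Maurey's sampling method with the change of measure familiar from the dual Sudakov inequality.

\begin{lemma}\label{net}
Let $j\ge0$ and $0<\gamma\le1$. There is a set $\mathcal N\subset\mathcal A_j$ with $\log|\mathcal N|\le c_1d(j+1)/\gamma^2$ such that for every $a\in\mathcal A_j$ some $b\in\mathcal N$ satisfies
$$
\sup_{g\in\K}|\p((a-b)g)|\le\gamma p_j/4.
$$
\end{lemma}

\begin{proof}
Write $p=p_j$. For $a\in\mathcal A_j$ let $Q_a$ be the probability measure on $\X\times\{1,-1,0\}$ whose three parts have the $\p$-densities $a_+/p$, $a_-/p$ and $1-\p(|a|)/p$. If $(y,s)$ has distribution $Q_a$, then $sg(y)$ has mean $\p(ag)/p$. Let $N=\lceil(32c_0)^2d/\gamma^2\rceil$, and let $E_a$ be the set of sequences $(y_i,s_i)_{i\le N}$ with
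$$
\sup_{g\in\K}\Big|\frac1N\sum_{i=1}^Ns_ig(y_i)-\frac{\p(ag)}p\Big|\le\frac\gamma8.
$$
By symmetrization and~\eqref{rad}, this supremum has mean at most $\gamma/16$ under $Q_a^N$. Thus $Q_a^N(E_a)\ge1/2$.

Let $R$ be the product of $\p$ and the uniform measure on $\{1,-1,0\}$. Since $dQ_a/dR\le3/p$, we get $R^N(E_a)\ge\frac12(p/3)^N$. If $\sup_g|\p((a-b)g)|>\gamma p/4$, then $E_a$ and $E_b$ are disjoint. So a family which is pairwise separated in this sense has at most $2(3/p)^N$ members. We take a maximal such family for $\mathcal N$.
\end{proof}

\section{Approximation of the integrand}

Independent nodes miss a set of measure $x/n$ with probability about $e^{-x}$. To get an error below $x/n$, the large values of the approximation error must therefore be controlled with certainty. This is done by the fixed nodes of the following proposition, which is an $\ve$-net theorem for the hull. For finite classes it is related to the margin bound of Larsen and Schalburg~\cite{ls}.

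\begin{proposition}\label{nodes}
Let $m\ge1$ and $\gamma_j=c_2\sqrt{d(j+1)/(p_jm)}$. There is a set $T$ of at most $m$ points such that every $g\in\K$ with $|g|\le1/m$ on $T$ satisfies $\p(|g|)\le\gamma_0$ and
\begin{equation}\label{tail}
\p\big(|g|\,\one_{\{|g|>\gamma_j\}}\big)\le\gamma_jp_j\qquad\text{for all }j\ge0.
\end{equation}
\end{proposition}

\begin{proof}
Put $B=2c_0+8\sqrt{c_1+1}$ and $c_2=4(B+1)$. The sequence $\gamma_j$ increases to infinity, and $\gamma_{j+1}\le4\gamma_j$. Hence $\gamma_{j+1}p_{j+1}\le\gamma_jp_j/2$.

For each $j$ with $\gamma_j<1$ let $\mathcal N_j$ be the set from Lemma~\ref{net} with $\gamma=\gamma_j$. For each $b\in\mathcal N_j$ apply Lemma~\ref{conc} with $w=|b|$, $f=0$, $\gamma=\gamma_{j+1}$ and
$$
z=\log|\mathcal N_j|+j+1\le(c_1+1)d(j+1)/\gamma_j^2.
$$
The failure probabilities add up to at most $\sum_{j\ge0}e^{-j-1}<1$, and $\|b\|\le\sqrt{p_j}$. So there is a realization $T$ of the sample such that, for all these $j$ and $b$ and all $g\in\K$,
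$$
(\p-\p_m)\big(|b|\rho_{\gamma_{j+1}}(g)\big)\le B\sqrt{d(j+1)p_j/m}=B\gamma_jp_j/c_2.
$$
Now let $|g|\le1/m$ on $T$. If $\gamma_j<1$, then $p_jm\ge1$, and so $1/m\le\gamma_jp_j/c_2$. Consequently
\begin{equation}\label{quarter}
\p\big(|b|\rho_{\gamma_{j+1}}(g)\big)\le\gamma_jp_j/4,\qquad b\in\mathcal N_j.
\end{equation}

We claim that for every $j\ge0$
\begin{equation}\label{claim}
\p(ag)\le\gamma_jp_j\qquad\text{for all }a\in\mathcal A_j.
\end{equation}
For $j=0$ this gives $\p(|g|)\le\gamma_0$. For each $j$ it also gives~\eqref{tail}. Indeed, let $E=\{|g|>\gamma_j\}$. If $\p(E)>p_j$, then $a=\operatorname{sgn}(g)\one_E\,p_j/\p(E)$ violates~\eqref{claim}. Hence $\p(E)\le p_j$, and we can take $a=\operatorname{sgn}(g)\one_E$.

The claim is trivial when $\gamma_j\ge1$, and we prove it for the other $j$ by downward induction. Given $a\in\mathcal A_j$, choose $b\in\mathcal N_j$ as in Lemma~\ref{net}. By~\eqref{quarter}, and by~\eqref{tail} for $j+1$,
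$$
\p(ag)\le\frac{\gamma_jp_j}4+\p\big(|b|\rho_{\gamma_{j+1}}(g)\big)+\p\big(|g|\one_{\{|g|>\gamma_{j+1}\}}\big)\le\Big(\frac14+\frac14+\frac12\Big)\gamma_jp_j.\qedhere
$$
\end{proof}

Summing~\eqref{tail} over $j$ to bound the small values of the error in $L^2$ would cost a logarithm. We control them instead with further, random nodes, which are used in batches of increasing size. Multilevel schemes of this kind are known for linear approximation in Hilbert spaces; see~\cite{krieg}.

\begin{proposition}\label{recover}
Let $m\ge1$ and $0<\gamma\le2$, and let $T\subset\X$ be finite. From the values of $f\in\K$ on $T$ and at $\xi_1,\dots,\xi_m$ one can determine $h\in\K_0$ such that $|h-f|\le1/m$ on $T$ and, for every $z\ge1$,
$$
\Pr\left(\|\rho_\gamma(h-f)\|>c_3\,\frac{\sqrt d+\gamma\sqrt z}{\sqrt m}\right)\le e^{-z}.
$$
\end{proposition}

\begin{proof}
Let $J$ be maximal with $2^J-1\le m$, so that $m/2\le2^J\le2m$. Divide the first $2^J-1$ sample points into batches of sizes $2^{j-1}$, $1\le j\le J$. Fix an enumeration of $\K_0$, and put $h_0=0$. At stage $j$ call $g\in\K_0$ \emph{admissible} if $|g-f|\le1/m$ on $T$ and on the $j$-th batch. Let $h_j$ be the first admissible $g$ for which $\|\rho_\gamma(g-h_{j-1})\|^2$ is within $1/m$ of its infimum over admissible functions. We set $h=h_J$.

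Write $w_j=\rho_\gamma(h_j-f)$. The terms of a sequence in $\K_0$ which converges pointwise to $f$ are eventually admissible. So the infimum at stage $j$ is at most $\|w_{j-1}\|^2$. Since $|w_j-w_{j-1}|\le\rho_\gamma(h_j-h_{j-1})$, it follows that $\|w_j-w_{j-1}\|^2\le\|w_{j-1}\|^2+1/m$, that is,
$$
\|w_j\|^2\le2\,\p(w_{j-1}w_j)+1/m.
$$
The average of $w_{j-1}w_j$ over the $j$-th batch is at most $2/m$. Put $z_j=z+J-j+1$ and $B_j=2(c_0\sqrt d+\gamma\sqrt{z_j})$. Apply Lemma~\ref{conc} to the $j$-th batch with $w=w_{j-1}$, conditionally on the earlier batches. Outside an event of probability at most $\sum_{j=1}^Je^{-z_j}\le e^{-z}$ we obtain
$$
\|w_j\|^2\le2\|w_{j-1}\|B_j2^{-(j-1)/2}+5/m,\qquad1\le j\le J.
$$
These inequalities imply $\|w_j\|\le8B_j2^{-j/2}$ for all $j\le J$. This is clear for $j=0$. If it holds for $j-1$, then $B_{j-1}\le\sqrt2B_j$ and $5/m\le10\cdot2^{-j}$ give
$$
\|w_j\|^2\le(32\sqrt2+10)B_j^22^{-j}\le64B_j^22^{-j}.
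$$
The case $j=J$ proves the proposition.
\end{proof}

\section{Three examples}

We call a class \emph{$\ve$-hard} (for given $n$ and $x$) if for every randomized algorithm $A$ with $n$ nodes some $f$ in its hull satisfies $\Pr(|A(f)-\p(f)|\ge\ve)>e^{-x}$. By Bakhvalov's averaging argument~\cite{bakh}, it suffices to find a random $f$, with finitely many values, on which every deterministic algorithm errs by at least $\ve$ with probability at least some fixed number greater than $e^{-x}$. Finite sets carry the uniform measure.

\begin{lemma}\label{fool}
Let $g$ be a random element of $\K$ with finitely many values, all satisfying $\p(g)\ge\ve$. Assume that for every set $S$ of at most $n$ points, $g$ vanishes on $S$ with probability at least $3e^{-x}$. Then the class is $\ve$-hard.
\end{lemma}

\begin{proof}
Let $S$ be the set of nodes which a deterministic algorithm uses for the zero function. If $g$ vanishes on $S$, the algorithm returns the same number for $g$ and $-g$. So for $f=\sigma_1g$ it errs by at least $\ve$ with probability at least $\frac32e^{-x}$.
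\end{proof}

The following is a simple form of an inequality of Montgomery-Smith~\cite{ms}.

\begin{lemma}\label{signs}
For real $\alpha_1,\dots,\alpha_D$ and an integer $1\le k\le D$,
$$
\Pr\Big(\sum_{i=1}^D\sigma_i\alpha_i\ge\frac13\sqrt{k/D}\,\sum_{i=1}^D|\alpha_i|\Big)\ge11^{-k}.
$$
\end{lemma}

\begin{proof}
Split the indices into $k$ groups of size at most $2D/k$. The sum $Y$ over a group $G$ is symmetric and satisfies $\E Y^4\le3(\E Y^2)^2$. By the Paley--Zygmund inequality, with probability at least $3/32>1/11$ we have
$$
Y\ge\tfrac12(\E Y^2)^{1/2}\ge\tfrac12\sqrt{k/(2D)}\sum_{i\in G}|\alpha_i|.
$$
The $k$ sums are independent, and $2\sqrt2<3$.
\end{proof}

The first example is of a standard type; compare~\cite[Section 2]{kr}.

\begin{lemma}\label{ex1}
For $n\ge d\ge1$ and $x\ge4$ there is a class of sets of index at most $d$ which is $\ve$-hard with $\ve=c\sqrt{d\min\{x,d\}}/n$.
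\end{lemma}

\begin{proof}
Let $\X$ consist of $d$ blocks of $N=\lceil16n/d\rceil$ points, so that $|\X|\le17n$. The sets with at most one point in each block form a class of index $d$. Mark one uniformly random point in each block, and let $f$ be the indicator of the marked points of those blocks $j$ for which $\sigma_j=1$.

Consider a deterministic algorithm, and tell it whenever it hits a marked point. A query into a block which has received at most $N/2$ earlier queries discovers a new marked point with conditional probability at most $2/N$. At most $2n/N$ blocks receive more than $N/2$ queries. So the expected number of discovered points is at most $4n/N\le d/4$. With probability at least $1/2$, the set $U$ of blocks whose marked point is not discovered therefore has at least $d/2$ elements.

Condition on the marked points and on the values observed. Then the output is fixed, the signs $\sigma_j$ with $j\in U$ remain independent and uniform, and $\p(f)$ is a constant plus $(2|\X|)^{-1}\sum_{j\in U}\sigma_j$. Apply Lemma~\ref{signs} to both tails with $k=\min\{\lfloor x/4\rfloor,\lceil d/2\rceil\}$. It follows that the error is at least $\sqrt{kd/2}/(102n)$ with probability at least $11^{-k}/2>e^{-x}$.
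\end{proof}

The second example gives the last line of~\eqref{table}. We construct a short list of partitions such that every set of nodes leaves many cells of one partition empty. A small class of sets then generates all unions of these cells, at a reduced height. Cells missed by an independent sample appear in the lower bounds of~\cite{gkl}, and Step~2 below is a variant of the theorem of Giannopoulos and Hartzoulaki~\cite{gh} on random sign polytopes.

\begin{lemma}\label{ex2}
For $4d\le x\le n\le2^{d/10}$ there is a class of at most $2^d$ sets which is $\ve$-hard with
$$
\ve=\frac1{960\,n}\min\left\{x,\sqrt{dx\log(en/x)}\right\}.
$$
\end{lemma}

\begin{proof}
The assumptions force $d\ge40$. Set
$$
L=\log(en/x),\qquad\ell=\lceil L\rceil,\qquad u=\lceil3n/\ell\rceil,\qquad M=u\ell,\qquad D=\lfloor x/(20\ell)\rfloor.
$$
Then $\ell\le1+\log n\le d/10$. Hence $3n\le M<4n$ and $x/(40\ell)\le D\le u$. Let $\X$ have $M$ points. All partitions below have $u$ numbered cells of size $\ell$.

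\emph{Step 1. There are $uM$ partitions such that every set $S$ of at most $n$ points misses $D$ cells of one of them.} A given cell of a uniformly random partition misses $S$ with probability at least
$$
\prod_{i=0}^{\ell-1}\frac{M-n-i}{M-i}\ge2^{-\ell}\ge\frac{x}{2en}.
$$
The number of missed cells is at most $u$ and has mean at least $3x/(2e\ell)\ge2D$. So it is at least $D$ with probability at least $1/u$. The probability that $uM$ independent partitions all fail for $S$ is therefore at most $e^{-M}$. There are at most $2^M$ sets $S$, so a suitable list exists.

\emph{Step 2. Let $k=\min\{D,\lfloor d/10\rfloor\}$ and $\gamma=\frac13\sqrt{k/D}$. There is a set $\Sigma\subset\{-1,1\}^u$ of at most $2\cdot11^k(u+1)^2$ vectors whose convex hull contains $\gamma\one_I$ for every $I\subset\{1,\dots,u\}$ with $|I|=D$.} For such an $I$ and $\alpha\in\mathbb R^u$ let
$$
H_{I,\alpha}=\Big\{\sigma\in\{-1,1\}^u:\langle\sigma,\alpha\rangle\ge\gamma\sum_{i\in I}|\alpha_i|\Big\}.
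$$
By Lemma~\ref{signs}, and by the symmetry of the sum over $i\notin I$, this set has uniform measure at least $11^{-k}/2$. Half-spaces in $\mathbb R^u$ have VC index $u+1$. By Sauer's lemma there are therefore at most $(2^u+1)^{u+1}\le2^{(u+1)^2}$ different sets $H_{I,\alpha}$. A sample of $2\cdot11^k(u+1)^2$ independent sign vectors misses a given one with probability at most $e^{-(u+1)^2}$. So some sample $\Sigma$ meets them all. Then $\max_{\sigma\in\Sigma}\langle\sigma,\alpha\rangle\ge\langle\gamma\one_I,\alpha\rangle$ for every $\alpha$, and the separation theorem gives the assertion.

\emph{Step 3. The class.} For each partition from Step~1 and each $\sigma\in\Sigma$, take the union of the cells $i$ with $\sigma_i=1$, and also its complement. The number of these sets is at most
$$
4\cdot11^kuM(u+1)^2\le2^{10}\,11^k\,n^4\le2^{10+0.35d+0.4d}\le2^d.
$$
Let $\mathcal G$ consist of the functions $\frac\gamma2\one_V$, where $V$ is a union of $D$ cells of one of the partitions. By Step~2, $\mathcal G$ lies in the hull of the class. Since $u/D\le160n/x$,
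$$
\log|\mathcal G|\le\log(16n^2)+D\log(eu/D)\le0.06x+7\ell D\le x/2.
$$
By Step~1, for every $S$ some member of $\mathcal G$ vanishes on $S$. So a uniformly random member vanishes on $S$ with probability at least $e^{-x/2}\ge3e^{-x}$. Every $g\in\mathcal G$ satisfies
$$
\p(g)=\frac{\gamma D\ell}{2M}\ge\frac{\ell\sqrt{kD}}{24n}.
$$
If $k=D$, this is at least $x/(960n)$. Otherwise $k\ge d/20$, and it is at least $\sqrt{dxL}/(960n)$. Lemma~\ref{fool} completes the proof.
\end{proof}

The third example adapts the random construction of Koml\'os, Pach and Woeginger~\cite{kpw} for $\ve$-nets.

\begin{lemma}\label{ex3}
There is an absolute constant $n_0$ with the following property. If $d\ge2$, $n>\max\{n_0,2^{d/10}\}$ and $40\le x\le d\log(en)$, then some class of sets of index at most $d$ is $\ve$-hard with $\ve=x/(160n)$.
\end{lemma}

\begin{proof}
Let $|\X|=2n$, $q=x/(40n)$ and $R=\lceil n^{1+d/10}\rceil$. Choose $R$ independent random sets, each containing each point independently with probability $q$. Since $d<10\log_2n$, for large $n_0$ we have $q\le n^{-0.95}$, $2n\le n^{1.05}$ and $R\le n^{1.05+d/10}$.

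If $d+1$ points are shattered, then one of the sets contains all of them, and $d+1$ further sets contain their respective $d$-element subsets. The probability that this happens is at most
$$
(2n)^{d+1}R^{d+2}q^{(d+1)^2}\le n^{-0.85d^2+0.4d+2.2}\le n^{-0.4}.
$$

Call a set \emph{large} if it has at least $\lfloor x/40\rfloor$ points, and fix a set $S$ of $n$ points. A binomial variable with mean $x/40$ is at least $\lfloor x/40\rfloor$ with probability at least $1/2$. So each of our sets is large and disjoint from $S$ with probability at least $\frac12(1-q)^n\ge\theta:=\frac12e^{-x/20}$. For large $n_0$ we have $R\theta\ge\frac n2(n/e)^{d/20}\ge16n$. By Chernoff's inequality, the probability that fewer than $R\theta/2$ sets are large and disjoint from $S$ is at most $e^{-R\theta/8}\le e^{-2n}$.

There are at most $4^n$ sets $S$, so there is a realization in which none of these exceptional events occurs. Let $g$ be the indicator of a uniformly chosen large set from the list. Then $\p(g)\ge x/(160n)$, and $g$ vanishes on any given $S$ with probability at least $\theta/2\ge3e^{-x}$. Now apply Lemma~\ref{fool}.
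\end{proof}

\section{Proof of Theorems~\ref{th1}, \ref{th2}, \ref{th3} and~\ref{th4}}

\begin{proof}[Proof of Theorem~\ref{th1}]
For $n\le2$ we return $0$. Otherwise let $m=\lfloor n/3\rfloor\ge n/5$. The nodes are $\xi_1,\dots,\xi_{2m}$ together with the set $T$ from Proposition~\ref{nodes}.

We first construct an estimate $A_k$ for each integer $k\in[1,n]$. Choose $j$ with $p_{j+1}<k/n\le p_j$, and put $\gamma=2\min\{1,\gamma_j\}$. Then
\begin{equation}\label{gam}
\gamma\le C\min\left\{1,\sqrt{d\log(en/k)/k}\right\}.
\end{equation}
Let $h$ be the function given by Proposition~\ref{recover} for this $\gamma$. Let $r$ be $f-h$, truncated to the interval $[-\gamma,\gamma]$, and set
\begin{equation}\label{est}
A_k=\p(h)+\frac1m\sum_{i=m+1}^{2m}r(\xi_i).
\end{equation}
If $\gamma=2$, then $r=f-h$. Otherwise Proposition~\ref{nodes}, applied to $(f-h)/2$, shows that with certainty
$$
|\p(f-h)-\p(r)|\le\gamma p_j\le8\gamma k/n.
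$$
Let $z=k+4$. Given $h$, Bernstein's inequality shows that the average in~\eqref{est} differs from $\p(r)$ by at most $\|r\|\sqrt{2z/m}+\gamma z/m$, except with probability $2e^{-z}$. Moreover $|r|=\rho_\gamma(h-f)$, so Proposition~\ref{recover} bounds $\|r\|$, except with probability $e^{-z}$. Using~\eqref{gam}, we conclude that with probability at least $1-3e^{-z}\ge1-e^{-k-2}$
\begin{equation}\label{single}
|A_k-\p(f)|\le C\,\frac{\sqrt{dk}+\gamma k}{n}\le c_4\Phi(n,d,k).
\end{equation}

All these estimates use the same nodes. We combine them by intersecting confidence intervals, as in Lepski's method (see~\cite{dllo}). For $k\le n$ let $I_k$ be the closed interval with center $A_k$ and radius $c_4\Phi(n,d,k)$. Let $I_{n+1}$ have center $\p(h)$ and radius $2\gamma_0$, where $h$ is the function belonging to $k=1$. By Proposition~\ref{nodes}, $I_{n+1}$ always contains $\p(f)$. Take the smallest $k^*$ for which $I_{k^*}\cap\dots\cap I_{n+1}$ is non-empty, and let $A(f)$ be the midpoint of this intersection.

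Since $A(f)\in I_{n+1}$, the error never exceeds $4\gamma_0\le C\sqrt{d/n}$. Now let $x\in[1,n]$ and $k=\lfloor x\rfloor$. Except with probability $\sum_{i\ge k}e^{-i-2}\le e^{-x}$, all of $I_k,\dots,I_{n+1}$ contain $\p(f)$. In that case $k^*\le k$, so $A(f)\in I_k$, and the error is at most $2c_4\Phi(n,d,k)\le2c_4\Phi(n,d,x)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th2}]
If $x<4d$, then $\Phi(n,d,x)\le3\sqrt{dx}/n$, and we use Lemma~\ref{ex1}. Let $x\ge4d$, so that $\sqrt{dx}+x\le2x$. If $n\le2^{d/10}$ we use Lemma~\ref{ex2}; a class of at most $2^d$ sets has index at most $d$. If $n>2^{d/10}$, then $x\le d\log(en)$ by~\eqref{range}. So Lemma~\ref{ex3} applies, unless $x<40$ or $n\le n_0$. In these remaining cases $\Phi(n,d,x)\le C/n$, and Lemma~\ref{ex1} again suffices.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th3}]
For $\gamma=2$ the estimate~\eqref{est} needs no fixed nodes, and we may take $T=\emptyset$. The first inequality in~\eqref{single}, with $k=\lfloor x\rfloor$, then gives $\ve^{\mathrm{iid}}\le C(\sqrt{dx}+x)/n$.

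Conversely, independent nodes miss a set $V$ of measure $x/(4n)$ with probability at least $e^{-x/2}\ge3e^{-x}$. In that case they cannot distinguish $\one_V$ from $-\one_V$. So $\ve^{\mathrm{iid}}\ge x/(4n)$. Together with Lemma~\ref{ex1} this proves the first assertion.

Let $x_0=d\log(en/d)$. For $x\le x_0$ the ratio is of order $1$, by~\eqref{table}. For $x>x_0$ we have $\ve^{\mathrm{iid}}\asymp x/n$, and Theorem~\ref{th1} gives $\ve^*\le C\sqrt{xx_0}/n$. Since $\ve^*$ is non-decreasing in $x$, we also have $\ve^*\ge cx_0/n$, by~\eqref{table} if $x_0\ge4$ and by Lemma~\ref{ex1} otherwise. These bounds prove the second assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th4}]
In this proof constants may depend on $d$. Put $q=2d/(d+1)\in(1,2)$.

\emph{Upper bound.} By~\cite[Theorem 2.6.9]{vdv}, a bounded class with $L^2(Q)$-covering numbers $O(\delta^{-v})$ has a convex hull with metric entropy $O(\delta^{-2v/(v+2)})$. So~\eqref{cover} gives $\log N(\delta,\K,L^2(Q))\le C\delta^{-q}$, uniformly in $Q$. If $\K$ shatters $D$ points with margin $t$, then it contains $e^{D/8}$ functions which are $t$-separated in $L^2$ of the uniform measure on these points. Hence the fat-shattering dimension of $\K$ at scale $t$ is at most $Ct^{-q}$.

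We use the interpolation theorem of Anthony and Bartlett~\cite{ab} in the following form. Let $0<t\le1$, and let a countable class of functions bounded by $1$ have fat-shattering dimension at most $D$ at scale $t/C$, where $D\ge1$. Then with probability at least $1-\delta$, every member $g$ with $|g|<t$ at $\xi_1,\dots,\xi_m$ satisfies
$$
\p(|g|\ge2t)\le C\big(D\log^2(2m/t)+\log(1/\delta)\big)/m.
$$
Apply this to $\K_0$ with $m=\lfloor n/2\rfloor$, $\delta=1/(2n)$ and all $t=2^{-i}\in[1/n,1]$, and fix a sample $T$ which is good for all these $t$. Given $f\in\K$, let $h$ be the first element of $\K_0$ with $|h-f|<1/n$ on $T$. Approximating $(f-h)/2$ pointwise from $\K_0$, we obtain
$$
\p(|f-h|>t)\le\Lambda t^{-q}/n\quad\text{for all }t>0,\qquad\Lambda=C\log^2n.
$$
(For $t\le8/n$ this is trivial.) Use the estimate~\eqref{est} with $\gamma=(\Lambda/x)^{1/q}$. Integrating the last bound gives $|\p(f-h)-\p(r)|\le C\gamma x/n$ and $\|r\|^2\le C\gamma^2x/n$. By Bernstein's inequality the error is at most $C\gamma x/n$ with probability at least $1-e^{-x}$. This is the asserted bound.

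\emph{Lower bound.} Let $N=\lfloor(x/2)^{1/d}\rfloor$, $D=N^d$ and $R=\lceil4n/D\rceil$. Let $\X$ consist of $R$ disjoint copies of $[0,1]^d$, with normalized Lebesgue measure. Take all sets $\{y_d\le a_0+a_1y_1+\dots+a_{d-1}y_{d-1}\}$ with rational $a_i$ inside a single copy. This class has index $d$.

We first show that a smooth $g$ supported in the interior of one copy lies in $C\|g\|_{H^{(d+1)/2}}\K$. This embedding is known (see~\cite{msx}), and we include the argument because we need it pointwise. By Fourier inversion in polar coordinates,
$$
g(y)=c\int_{S^{d-1}}G_\omega(\langle\omega,y\rangle)\,d\omega,\qquad G_\omega(t)=\int_{\mathbb R}|s|^{d-1}\hat g(s\omega)e^{ist}\,ds.
$$
Plancherel's theorem gives $\int\|G_\omega\|_{H^1(\mathbb R)}^2\,d\omega\le C\|g\|^2_{H^{(d+1)/2}}$. The norm $\|G_\omega\|_{H^1}$ bounds, up to a constant, the supremum and the total variation of $G_\omega$ on $[-\sqrt d,\sqrt d]$. Approximate the integral over $\omega$ by Riemann sums over rational directions with $\omega_d\ne0$, and each $G_\omega$ by step functions. Every step can be taken to be the indicator of one of our sets or of its complement in the copy. The approximations converge uniformly, which proves the embedding.

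Fix a smooth bump $\varphi\ge0$ with support in $(0,1)^d$ and positive integral. Choose a copy uniformly at random, divide it into $D$ cubes of side $1/N$, and choose $\lceil D/2\rceil$ of them uniformly at random. The sum of the translates of $\varphi(N\,\cdot)$ to the chosen cubes has $H^s$-norm at most $CN^s$ for the integers $0\le s\le d+1$, and by interpolation also for $s=(d+1)/2$. Multiplying it by $cN^{-(d+1)/2}$, we obtain a random $g\in\K$ with
$$
\p(g)\ge cN^{-(d+1)/2}/R\ge c\,x^{\frac12-\frac1{2d}}/n.
$$
If $|S|\le n$, then at least half of the copies contain at most $D/2$ points of $S$. So $g$ vanishes on $S$ with probability at least $2^{-D-1}\ge2^{-x/2-1}\ge3e^{-x}$. Lemma~\ref{fool} concludes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ais} C.~Aistleitner. Fully explicit large deviation inequalities for empirical processes with applications to information-based complexity. arXiv:1504.00143, 2015.

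\bibitem{ad} C.~Aistleitner and J.~Dick. Functions of bounded variation, signed measures, and a general Koksma--Hlawka inequality. \emph{Acta Arith.} 167, 2015.

\bibitem{alex} R.~Alexander. Geometric methods in the study of irregularities of distribution. \emph{Combinatorica} 10, 1990.

\bibitem{ab} M.~Anthony and P.~L. Bartlett. Function learning from interpolation. \emph{Combin. Probab. Comput.} 9, 2000.

\bibitem{bakh} N.~S. Bakhvalov. On the approximate calculation of multiple integrals (Russian, 1959). English translation in \emph{J. Complexity} 31, 2015.

\bibitem{blm2} S.~Boucheron, G.~Lugosi, and P.~Massart. Concentration inequalities using the entropy method. \emph{Ann. Probab.} 31, 2003.

\bibitem{blm} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{cxz} L.~Chen, M.~Xu, and H.~Zhang. A random integration algorithm for high-dimensional function spaces. arXiv:2406.16627, 2024.

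\bibitem{dllo} L.~Devroye, M.~Lerasle, G.~Lugosi, and R.~I. Oliveira. Sub-Gaussian mean estimators. \emph{Ann. Statist.} 44, 2016.

\bibitem{gh} A.~Giannopoulos and M.~Hartzoulaki. Random spaces generated by vertices of the cube. \emph{Discrete Comput. Geom.} 28, 2002.

\bibitem{gkl} A.~Gr{\o}nlund, L.~Kamma, K.~G. Larsen, A.~Mathiasen, and J.~Nelson. Margin-based generalization lower bounds for boosted classifiers. \emph{Adv. Neural Inf. Process. Syst.} 32, 2019.

\bibitem{hauss} D.~Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{J. Combin. Theory Ser. A} 69, 1995.

\bibitem{hnww} S.~Heinrich, E.~Novak, G.~W. Wasilkowski, and H.~Wo\'zniakowski. The inverse of the star-discrepancy depends linearly on the dimension. \emph{Acta Arith.} 96, 2001.

\bibitem{kpw} J.~Koml\'os, J.~Pach, and G.~Woeginger. Almost tight bounds for $\ve$-nets. \emph{Discrete Comput. Geom.} 7, 1992.

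\bibitem{krieg} D.~Krieg. Optimal Monte Carlo methods for $L^2$-approximation. \emph{Constr. Approx.} 49, 2019.

\bibitem{kr} R.~J. Kunsch and D.~Rudolf. Optimal confidence for Monte Carlo integration of smooth functions. arXiv:1809.09890, 2018.

\bibitem{ls} K.~G. Larsen and N.~Schalburg. Tight margin-based generalization bounds for voting classifiers over finite hypothesis sets. Preprint, 2025.

\bibitem{msx} T.~Mao, J.~W. Siegel, and J.~Xu. Approximation rates for shallow ReLU$^k$ neural networks on Sobolev spaces via the Radon transform. Preprint, 2024.

\bibitem{mat} J.~Matou\v sek. Tight upper bounds for the discrepancy of half-spaces. \emph{Discrete Comput. Geom.} 13, 1995.

\bibitem{ms} S.~J. Montgomery-Smith. The distribution of Rademacher sums. \emph{Proc. Amer. Math. Soc.} 109, 1990.

\bibitem{sst} N.~Srebro, K.~Sridharan, and A.~Tewari. Smoothness, low noise and fast rates. \emph{Adv. Neural Inf. Process. Syst.} 23, 2010.

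\bibitem{vdv} A.~W. van der Vaart and J.~A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.

\end{thebibliography}

\end{document}
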